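\documentclass[11pt]{article}
\usepackage[margin=2.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\one}{\bm{1}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pb}{\bar p}
\newcommand{\qb}{\bar q}
\newcommand{\Pb}{\bar\Psi}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{On the exact recovery threshold of semidefinite relaxations\\ for the general block model}
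\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semidefinite program SDP-1 of Amini and Levina recovers the communities of a balanced, weakly assortative stochastic block model when the signal exceeds the noise by a large constant factor. Its sharp threshold has been known only for the planted partition model with $O(\log n)$ blocks. We determine the threshold for an arbitrary matrix of edge probabilities, allowing the degrees and the number of blocks to grow as $n^{o(1)}$. Success and failure are decided by the sign of an explicit convex program with three variables per block. Weak assortativity turns out not to be necessary. We also give a semidefinite relaxation of maximum likelihood that is exact down to the information-theoretic limit for every logarithmic-degree model with a fixed number of linear-size blocks and known positive edge probabilities. This includes unbalanced models, and mixed ones with both assortative and disassortative communities.
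\end{abstract}

\section{Introduction}
The stochastic block model (SBM) \cite{HLL} is the standard benchmark for community detection. Maximizing its likelihood requires a search over partitions, and semidefinite programming (SDP) replaces that search by a convex problem. A basic question is when the solution of the convex problem is exactly the true cluster matrix.

Amini and Levina \cite{AL} studied this question for a relaxation they called SDP-1, on models with $K$ blocks of equal size. Their main result \cite[Theorem~4.2]{AL} gives exact recovery under \emph{weak assortativity}, meaning that each block is better connected to itself than to any other block. It is a sufficient condition with unspecified constants. Later work found sharp thresholds for the planted partition model, which has one within-block and one between-block probability: first for fixed $K$ \cite{HWX}, then for $K=o(\log n)$ \cite{ABKK}, and recently for $K$ of order $\log n$ \cite{GFL}. To our knowledge, no sharp threshold was known for the heterogeneous models that the theorem of \cite{AL} was designed for.

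In this paper, we find that threshold. We attach to each balanced model a number $\Theta$, the value of a convex program in $3K$ variables. For sparse graphs, SDP-1 succeeds if $\Theta$ is positive and fails if it is negative, outside a window that is negligible compared to the noise. No assortativity is assumed, and $K$ may be much larger than $\log n$. Three steps make the general case tractable: a spectral bound adapted to the variances of the blocks, a dual witness that is modified only near nodes of unusual degree, and an averaging argument that reduces \emph{any} dual solution to three numbers per block.

SDP-1 does not always reach the information-theoretic limit. Gaudio and Prongpaophan \cite{GP} raise the question of whether some SDP can do so in asymmetric models, and \cite{AL} asks whether an SDP can handle mixed networks. Our second result answers both questions positively when $K$ is fixed and the edge probabilities are known.

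Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the threshold, compares it with earlier work, and proves success above it. Failure below it is proved in Section~\ref{sec:fail}. Section~\ref{sec:ext} treats unbalanced and mixed models, and Section~\ref{sec:disc} lists what remains open. The probabilistic estimates are in the Appendices.

\medskip
\textbf{Notation.} We write $X\succeq0$ for positive semidefinite and $X\ge0$ for entrywise nonnegative matrices, and $\ip{A,X}=\sum_{ij}A_{ij}X_{ij}$. The Euclidean and operator norms are both $\|\cdot\|$. The vector of ones is $\one$, the indicator of a set $S$ is $\one_S$, and $M_S$ is the principal submatrix on $S$. The diagonal matrix with diagonal $v$ is $\diag^*(v)$. Products and reciprocals of vectors are entrywise. Distances and balls refer to the observed graph, and $j\sim i$ denotes adjacency. ``With high probability'' (w.h.p.) means with probability tending to one. All $o(\cdot)$ and $O(\cdot)$ terms are uniform over nodes and blocks, but may depend on a fixed accuracy $\eps$.

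\section{The block model and its relaxation}\label{sec:model}
The nodes $[n]$ are split into blocks $S_1,\dots,S_K$, $K\ge2$, and $z_i$ is the block of node $i$. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\Psi_{z_iz_j}$, where $\Psi\in[0,1]^{K\times K}$ is symmetric. Let $\Delta:=A-\ex A$ and $d_i(S):=\sum_{j\in S}A_{ij}$. The cluster matrix $X_0$ has entries $1\{z_i=z_j\}$.

Except in Section~\ref{sec:ext}, all blocks have size $m=n/K$, and $K$ and $\Psi$ may depend on $n$. The relaxation \textbf{SDP-1} is
\begin{equation}
\max_X\ \ip{A,X}\quad\text{subject to}\quad X\one=m\one,\quad X_{ii}=1\ \ \forall i,\quad X\succeq0,\quad X\ge0 .
\end{equation}
It is \emph{strongly consistent} if w.h.p.\ $X_0$ is its unique solution. Put $\Pb:=m\Psi$, with diagonal entries $\pb_k$ and off-diagonal entries $\qb_{k\ell}$. The noise level $\sigma$ is defined by
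\begin{equation}
\rho:=\max\Big\{\max_{k,\ell}\Pb_{k\ell},\ \log n\Big\},\qquad d:=\max_k\sum_\ell\Pb_{k\ell},\qquad \sigma^2:=d+\rho\log n .
\end{equation}
Note that $\sigma\ge\log n$ and $\rho\le\sigma^2/\log n$. Our sharp results assume
\begin{equation}\label{eq:S}
\sigma=n^{o(1)}\qquad\text{and}\qquad K=o(\sigma^2).
\end{equation}
The first condition says that the expected degrees are subpolynomial. The second holds whenever $K=o(\log^2n)$, and also whenever $d/K\to\infty$. Together they give $m=n^{1-o(1)}$.

\section{Strong consistency results}\label{sec:main}
For $k\ne\ell$ and $g\in(0,\infty)^K$, let
\begin{equation}
\tau_{k\ell}:=\sup_{t>0}\frac{\pb_k(1-e^{-t})-\qb_{k\ell}(e^t-1)-\log n}{t},\qquad
F_k(g):=\frac1{g_k}+(\Pb g)_k .
\end{equation}
We will see that $\tau_{k\ell}$ approximates $\min_{i\in S_k}[d_i(S_k)-d_i(S_\ell)]$. From $1-e^{-t}\le t\le e^t-1$, and from the choice $t=\sqrt{\log n/\rho}\le1$, we get
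\begin{equation}\label{eq:tau}
\pb_k-\qb_{k\ell}-3\sqrt{\rho\log n}\ \le\ \tau_{k\ell}\ \le\ \pb_k-\qb_{k\ell}.
\end{equation}

\begin{defn}[Margin]
The margin $\Theta$ of a balanced block model is the supremum of all $t\in\reals$ for which there exist $w\in\reals^K$ and $g,h\in(0,\infty)^K$ such that, for all $k\neq\ell$,
\begin{align}
w_k+w_\ell-\qb_{k\ell}&\ge t,\tag{C1}\\
\pb_k-2w_k-F_k(g)&\ge t,\tag{C2}\\
\pb_k-\qb_{k\ell}-w_k+w_\ell-F_k(h)&\ge t,\tag{C3}\\
\tau_{k\ell}-w_k+w_\ell-(\Pb h)_k&\ge t.\tag{C4}
\end{align}
\end{defn}
The left sides are concave in $(w,g,h)$, so this is a convex program. The vector $w$ holds the block averages of the multipliers of the row-sum constraints. The vector $g$ controls the noise in the bulk of the graph, and $h$ controls it around the nodes with extreme degrees.

\begin{thm}[Threshold of SDP-1]\label{thm:main}
Let $A$ be drawn from a balanced block model satisfying \eqref{eq:S}, and fix $\eps>0$.
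\begin{itemize}
\item[(a)] If $\Theta\ge\eps\sigma$ for all large $n$, then SDP-1 is strongly consistent.
\item[(b)] If $\Theta\le-\eps\sigma$ for all large $n$, then w.h.p.\ $X_0$ is not a solution of SDP-1.
\end{itemize}
\end{thm}

The margin simplifies in several cases.

\begin{cor}\label{cor:cases}
Theorem~\ref{thm:main} holds with $\Theta$ replaced by the following quantities.
\begin{itemize}
\item[(a)] Few blocks. If $d=o(\rho\log n)$, in particular if $K=o(\log n)$, by
\[
\Theta_0:=\max_w\min_{k\ne\ell}\min\{w_k+w_\ell-\qb_{k\ell},\ \ \pb_k-2w_k,\ \ \tau_{k\ell}-w_k+w_\ell\}.
\]
\item[(b)] Two blocks. If $K=2$, by $\tau_{12}+\tau_{21}$.
\item[(c)] Many blocks. If $\rho\log n=o(d)$, by
\[
\Theta_1:=\sup_{g}\min_{k\ne\ell}\big[\pb_k+\pb_\ell-2\qb_{k\ell}-F_k(g)-F_\ell(g)\big].
\]
\item[(d)] Planted partition. If $\pb_k\equiv\pb$ and $\qb_{k\ell}\equiv\qb$, so that $\tau_{k\ell}\equiv\tau$, by
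\[
\Theta_2:=\pb-\qb-y-d/y,\qquad y:=\max\{\pb-\qb-\tau,\ \sqrt d\}.
\]
\end{itemize}
\end{cor}
\begin{proof}
We leave aside the empty graph $d=0$.

(a) Clearly $\Theta\le\Theta_0$. Taking $g=h=d^{-1/2}\one$ and using \eqref{eq:tau} gives $\Theta\ge\Theta_0-2\sqrt d$.

(b) Let $t=(\tau_{12}+\tau_{21})/2$. Then $\Theta_0\le t$. If $t\ge0$, the choice $w_1-w_2=(\tau_{12}-\tau_{21})/2$, $w_1+w_2=\qb_{12}+t/2$ gives $\Theta_0\ge t/2$, by \eqref{eq:tau}.

(c) Adding twice (C1) to (C2) for $k$ and for $\ell$ gives $\Theta\le\Theta_1/4$. If $g$ attains a value $4t>0$ in $\Theta_1$, take $h=g$ and $2w_k=\pb_k-F_k(g)-t$. Then (C1) and (C2) hold at level $t$, and their sum is (C3) at level $2t$. By \eqref{eq:tau}, in any model with $\Theta_1>0$,
\begin{equation}\label{eq:Th1}
\Theta\ge\min\big\{\Theta_1/4,\ \Theta_1/2-3\sqrt{\rho\log n}\big\}.
\end{equation}

(d) By concavity and symmetry we may take $w,g,h$ constant. The best level in (C1)--(C2) is $(\pb-\qb-2\sqrt d)/2\ge\Theta_2/2$. The best level in (C3)--(C4) is $\Theta_2$, attained at $h=1/y$.
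\end{proof}

\begin{rem}
Let $\delta:=\min_{k\ne\ell}(\pb_k+\pb_\ell-2\qb_{k\ell})$. We have $\Theta\le\delta/4$, while \eqref{eq:Th1} with $g=\one/\sigma$ shows that $\delta\ge12\sigma$ implies $\Theta\ge\sigma$. So the structural requirement of SDP-1 is $\qb_{k\ell}<(\pb_k+\pb_\ell)/2$, whereas weak assortativity asks for $\qb_{k\ell}<\min\{\pb_k,\pb_\ell\}$. For example, SDP-1 is strongly consistent for $(\pb_1,\qb_{12},\pb_2)=(5,2,1)\,c\log n$ with $c$ a large constant, although the second block is disassortative.
\end{rem}

Up to constants, this weaker requirement suffices at every density. The next statement does not assume \eqref{eq:S}. It uses the witness of \cite{AL} with different block multipliers.

\begin{prop}\label{prop:dense}
Let $s_k:=\sqrt{\pb_k\log n}+\sqrt{K\max_{a\ne b}\qb_{ab}}+\log n$. There is an absolute constant $C$ such that SDP-1 is strongly consistent whenever $\pb_k+\pb_\ell-2\qb_{k\ell}\ge C(s_k+s_\ell)$ for all $k\ne\ell$.
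\end{prop}

Theorem~\ref{thm:main} is proved in Sections~\ref{sec:witness} and~\ref{sec:fail}, and Proposition~\ref{prop:dense} in Appendix~\ref{app:dense}.

\subsection{Comparison with earlier consistency results}
Up to constants, \cite[Theorem~4.2]{AL} assumes $\pb_k-\max_{\ell\ne k}\qb_{k\ell}\gtrsim s_k$ for every $k$, a special case of Proposition~\ref{prop:dense}. Yan, Sarkar and Cheng \cite{YSC} treat unequal block sizes with a related SDP, again under weak assortativity and without sharp constants.

For the planted partition model at logarithmic degree, Hajek, Wu and Xu \cite{HWX} (fixed $K$) and Agarwal, Bandeira, Koiliaris and Kolla \cite{ABKK} ($K=o(\log n)$) proved that SDP-1 reaches the threshold $\sqrt{\pb}-\sqrt{\qb}=\sqrt{\log n}$. This is the boundary of the region $\tau>0$.

The closest result to ours is by Guo, Fang and Lu \cite{GFL}. They determine the threshold when $\pb$, $\qb$ and $K$ are all asymptotically fixed multiples of $\log n$, and Corollary~\ref{cor:cases}(d) reduces to their boundary in that case. The two mechanisms of failure, through the bulk spectrum and through a rare node together with its neighborhood, are identified in their paper. They also obtain error exponents, which we do not study. In their setting the witness of \cite{ABKK} suffices and the spectral correction is a scalar. For general $\Psi$, the vectors $w$, $g$ and $h$ have to be optimized jointly.

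For $K\gg\log n$, even the planted partition threshold was known only up to a constant factor \cite{HWX2}. When $\qb\asymp\pb\gtrsim\log n$, Corollary~\ref{cor:cases} places it at $\pb-\qb=2\sqrt d$. For two asymmetric blocks, \cite{GP} shows that the standard bisection SDP fails in some cases where recovery is possible. Corollary~\ref{cor:cases}(b) gives the exact boundary for SDP-1 in that model.

\subsection{Some general results}
We begin with the optimality conditions. Given $u\in\reals^n$, let $w_k$ be its average over $S_k$. For $i\in S_k$ and $\ell\ne k$, set
\begin{equation}\label{eq:nur}
\nu_i:=d_i(S_k)-u_i-w_k,\qquad r_{i\ell}:=u_i+w_\ell-d_i(S_\ell).
\end{equation}
The totals $\Sigma_{k\ell}:=\sum_{i\in S_k}r_{i\ell}=m(w_k+w_\ell)-\one_{S_k}^TA\one_{S_\ell}$ are symmetric in $k,\ell$. Call a symmetric matrix $\Gamma\ge0$ \emph{admissible} for $u$ if it vanishes on the diagonal blocks and $\sum_{j\in S_\ell}\Gamma_{ij}=r_{i\ell}$ for all $i$ and $\ell\neq z_i$.

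\begin{lem}\label{lem:kkt}
$X_0$ solves SDP-1 if and only if there are $u$ and an admissible $\Gamma$ such that
\[
\Lambda:=\tfrac1m(u\one^T+\one u^T)+\diag^*(\nu)-A-\Gamma\succeq0 .
\]
The solution is unique if moreover $\Gamma_{ij}>0$ whenever $z_i\ne z_j$. For admissible $\Gamma$, the condition $\Lambda\succeq0$ follows from
\begin{equation}\label{eq:psd}
x^T(\diag^*(\nu)-\Delta-\Gamma)x\ge0\qquad\text{for all }x\perp\one_{S_1},\dots,\one_{S_K}.
\end{equation}
\end{lem}
\begin{proof}
We may assume $m\ge2$. The matrix with unit diagonal and all other entries $(m-1)/(n-1)$ is strictly feasible. Hence $X_0$ is optimal if and only if there are $u,\nu$ and $\Gamma\ge0$ with $\Lambda\succeq0$ and $\ip{\Gamma,X_0}=\ip{\Lambda,X_0}=0$. These equalities say that $\Gamma$ vanishes on the diagonal blocks and that $\Lambda\one_{S_\ell}=0$ for all $\ell$. Written out, they are \eqref{eq:nur} and admissibility.

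Every feasible $X$ satisfies $\ip{A,X_0-X}=\ip{\Lambda,X}+\ip{\Gamma,X}$. If $\Gamma$ is positive off the diagonal blocks, an optimal $X$ vanishes there. Its entries are at most one and its rows sum to $m$, so $X=X_0$. Finally, for $x$ as in \eqref{eq:psd} we have $x^T(\ex A)x=-\sum_i\Psi_{z_iz_i}x_i^2\le0$, so $x^T\Lambda x$ is at least the left side of \eqref{eq:psd}.
\end{proof}

Next, fix $\eps\in(0,1]$ and $R:=\lceil5/\eps^2\rceil$. Define the degree deviations, the set of \emph{atypical} nodes, and its neighborhood:
\[
\zeta_{i\ell}:=d_i(S_\ell)-\Pb_{z_i\ell},\qquad T:=\{i:\max_\ell|\zeta_{i\ell}|>\eps\sigma\},\qquad N:=\{i:\dist(i,T)\le R\}.
\]
The following two lemmas are proved in Appendices~\ref{app:reg} and~\ref{app:spec}.

\begin{lem}\label{lem:reg}
Assume \eqref{eq:S}. There are $c,s_0>0$, depending only on $\eps$, such that w.h.p.:
\begin{itemize}
\item[(R1)] $\max_i\sum_\ell|\zeta_{i\ell}|=o(\sigma^2)$ and $\max_k\frac1m\sum_j|\zeta_{jk}|=o(\sigma^2)$. In particular, all degrees are at most $2\sigma^2$.
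\item[(R2)] Each matrix $E_k:=(\zeta_{i\ell})_{i\in S_k,\,\ell\ne k}$ satisfies $\|E_k\|^2\le2m\rho$.
\item[(R3)] $\big|\min_{i\in S_k}[d_i(S_k)-d_i(S_\ell)]-\tau_{k\ell}\big|\le\eps\sigma$ for all $k\ne\ell$.
\item[(R4)] $|N|\le n^{1-c}$, and each ball of radius $R+1$ contains at most one cycle and at most $s_0$ nodes of $T$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem:spec}
Assume \eqref{eq:S}, and let $g,h\in[\eps/\sigma,1/(\eps\sigma)]^K$ be deterministic. For $i\in S_k$ put
\[
D_i:=\begin{cases}F_k(g),& i\notin N,\\ \max\{F_k(g),F_k(h)\},& i\in N\setminus T,\\ (\Pb h)_k,& i\in T.\end{cases}
\]
Then w.h.p.\ $\Delta\preceq\diag^*(D)+\eps\sigma I$.
\end{lem}

\subsection{Proof of Theorem~\ref{thm:main}(a): a locally modified witness}\label{sec:witness}
After renaming $\eps$, assume $\Theta\ge8\eps\sigma$ with $\eps\le1$. Choose $(w,g,h)$ satisfying (C1)--(C4) at level $7\eps\sigma$. Clip the entries of $g$ and $h$ to $[\eps/\sigma,1/(\eps\sigma)]$. This raises each of $1/g_k$ and $(\Pb g)_k$ by at most $\eps\sigma$, and likewise for $h$, so the conditions still hold at level $5\eps\sigma$. By (C1) and (C2), $|w_k|\le\rho/2$. We work on the events of Lemmas~\ref{lem:reg} and~\ref{lem:spec}.

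For $i\in S_k$ and $j\in S_\ell$, $\ell\neq k$, set
\begin{equation}
u_i:=\begin{cases}\max_{a\ne k}[d_i(S_a)-w_a]+\eps\sigma,& i\in N,\\ w_k+\xi_k,& i\notin N,\end{cases}
\qquad\quad \Gamma_{ij}:=\frac{r_{i\ell}\,r_{jk}}{\Sigma_{k\ell}},
\end{equation}
where $\xi_k$ is chosen so that $u$ averages to $w_k$ on $S_k$, and $\Gamma$ is zero on the diagonal blocks. The maximum in $u_i$ is adapted from \cite{ABKK}, and rank-one blocks for $\Gamma$ appear in \cite{PW,IMPV}. On $N$ we have $|u_i-w_k|=O(\sigma^2)$. Hence, by (R4),
\begin{equation}\label{eq:usmall}
\xi_k=O(\sigma^2|N|/m)=o(1),\qquad \sum_{i\in S_k}(u_i-w_k)^2=O(\sigma^4|N|)=o(m/K).
\end{equation}

\emph{Admissibility.} We have $r_{i\ell}\ge\eps\sigma$, by construction if $i\in N$ and by (C1) if $i\notin N$. So $\Sigma_{k\ell}\ge m\eps\sigma$, and $\Gamma$ is admissible and positive off the diagonal blocks.

\emph{The diagonal.} For $i\in S_k\setminus N$, (C2) gives $\nu_i\ge F_k(g)+4\eps\sigma-o(1)$. For $i\in S_k\cap N$,
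\[
\nu_i=\min_{\ell\ne k}\big[d_i(S_k)-d_i(S_\ell)-w_k+w_\ell\big]-\eps\sigma .
\]
If $i\notin T$, this is at least $\min_{\ell\neq k}[\pb_k-\qb_{k\ell}-w_k+w_\ell]-3\eps\sigma$. That is at least $F_k(h)+2\eps\sigma$ by (C3), and at least $F_k(g)+2\eps\sigma$ by the sum of (C1) and (C2). If $i\in T$, then (R3) and (C4) give $\nu_i\ge(\Pb h)_k+3\eps\sigma$. Thus $\nu_i\ge D_i+2\eps\sigma$ for all $i$, and Lemma~\ref{lem:spec} yields
\begin{equation}\label{eq:gap}
\diag^*(\nu)-\Delta\succeq\eps\sigma I .
\end{equation}

\emph{The contribution of $\Gamma$.} Let $x$ be a unit vector with zero sum on each block, and put
\[
a_{k\ell}:=\sum_{i\in S_k}x_ir_{i\ell}=\sum_{i\in S_k}x_i(u_i-w_k)-\sum_{i\in S_k}x_i\zeta_{i\ell}.
\]
By \eqref{eq:usmall} and (R2), $\sum_{k\ne\ell}a_{k\ell}^2\le o(m)+4m\rho$. Therefore
\[
x^T\Gamma x=\sum_{k\ne\ell}\frac{a_{k\ell}a_{\ell k}}{\Sigma_{k\ell}}\le\frac1{m\eps\sigma}\sum_{k\ne\ell}a_{k\ell}^2=O(\rho/\sigma)=o(\sigma).
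\]
With \eqref{eq:gap} this gives \eqref{eq:psd}, and Lemma~\ref{lem:kkt} completes the proof.\qed

\section{Failure of SDP-1 below the threshold}\label{sec:fail}
To prove Theorem~\ref{thm:main}(b) we must rule out every dual solution, however it depends on the graph. The following deterministic lemma turns positive semidefiniteness into one inequality per node.

\begin{lem}\label{lem:green}
Assume \eqref{eq:S}, that $n$ is large, and that all degrees are at most $2\sigma^2$. If $\Gamma$ is admissible for $u$ and $\Lambda\succeq0$, then there is $\gamma\in(0,1/(\eps\sigma)]^n$ with
\begin{equation}\label{eq:green}
\frac1{\gamma_i}+\sum_{j\sim i}\gamma_j\le\nu_i+4\eps\sigma\qquad\text{for all }i .
\end{equation}
\end{lem}
\begin{proof}
We first bound $u$. For $i\in S_k$, the inequality $\Lambda_{ii}\ge0$ gives $(1-2/m)u_i+w_k\le2\sigma^2$. Averaging over $S_k$ gives $w_k\le2\sigma^2$. Now $r_{i\ell}\ge0$ gives $u_i\ge-2\sigma^2$, hence $w_k\ge-2\sigma^2$, and hence $u_i\le8\sigma^2$.

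Let $U$ be a ball of radius at most $R$, so that $|U|=n^{o(1)}$. For a unit vector $x\ge0$ supported on $U$, the inequality $\Gamma\ge0$ gives
\[
0\le x^T\Lambda x\le x^T(\diag^*(\nu)-A)x+16\sigma^2|U|/m .
\]
Changing the signs of entries of $x$ cannot decrease the right side. Thus $M:=\diag^*(\nu)+2\eps\sigma I-A$ satisfies $M_U\succeq\eps\sigma I$.

Write $G^U:=(M_U)^{-1}$, and use the same notation for subsets of $U$. These matrices have norm at most $1/(\eps\sigma)$. They are entrywise nonnegative, being inverses of positive definite matrices with nonpositive off-diagonal entries. Also, $G^U_{jj}=\max_x(2x_j-x^TM_Ux)$ increases with $U$. If $U$ contains $i$ and its neighbors, the Schur complement formulas give
\[
\frac1{G^U_{ii}}=M_{ii}-\sum_{j,j'\sim i}G^{U\setminus i}_{jj'}\le M_{ii}-\sum_{j\sim i}G^{U\setminus i}_{jj},
\qquad G^{U\setminus i}_{jj}=G^U_{jj}-\frac{(G^U_{ij})^2}{G^U_{ii}} .
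\]
Moreover $\sum_j(G^U_{ij})^2/G^U_{ii}\le\|G^U\|\le\eps\sigma$ for large $n$.

Let $\gamma_i^{(t)}$ be $G^U_{ii}$ for the ball $U$ of radius $t$ around $i$. This ball contains the ball of radius $t-1$ around each neighbor of $i$, so
\[
\frac1{\gamma_i^{(t)}}+\sum_{j\sim i}\gamma_j^{(t-1)}\le\nu_i+3\eps\sigma,\qquad t=1,\dots,R .
\]
Set $\gamma_i:=\frac1R\sum_{t=1}^R\gamma_i^{(t)}$ and average over $t$, using the convexity of $1/x$. The shift from $t-1$ to $t$ costs at most $2\sigma^2/(R\eps\sigma)\le\eps\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Since $\eps$ is arbitrary, it is enough to show that $\Theta\ge-7\eps\sigma$ whenever $n$ is large, (R1)--(R4) hold and $X_0$ is optimal. Take $u,w,\nu$ from Lemma~\ref{lem:kkt} and $\gamma$ from Lemma~\ref{lem:green}, and define
\[
g_k:=\frac1m\sum_{i\in S_k}\gamma_i,\qquad h_k:=\min_{i\in S_k\setminus T}\gamma_i .
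\]
By (R1) and (R4), the average of $d_i(S_\ell)$ over $i\in S_k$ is within $2\eps\sigma$ of $\Pb_{k\ell}$. Averaging $r_{i\ell}\ge0$ over $S_k$ therefore gives (C1) at level $-2\eps\sigma$.

Next, average \eqref{eq:green} over $S_k$. The first term contributes at least $1/g_k$, by Jensen's inequality. By (R1), the second contributes
\[
\frac1m\sum_jd_j(S_k)\gamma_j=(\Pb g)_k+\frac1m\sum_j\zeta_{jk}\gamma_j=(\Pb g)_k+o(\sigma).
\]
The right side averages to at most $\pb_k-2w_k+6\eps\sigma$. This gives (C2) at level $-7\eps\sigma$.

Finally, any $i\in S_k$ has at most $s_0$ neighbors in $T$. So (R1) gives
\[
\sum_{j\sim i}\gamma_j\ge\sum_a d_i(S_a)h_a-\frac{s_0}{\eps\sigma}=(\Pb h)_k+o(\sigma).
\]
Adding $r_{i\ell}\ge0$ to the right side of \eqref{eq:green}, we obtain for every $\ell\ne k$
\[
\frac1{\gamma_i}+(\Pb h)_k\le d_i(S_k)-d_i(S_\ell)-w_k+w_\ell+5\eps\sigma .
\]
Choosing $i\notin T$ with $\gamma_i=h_k$ gives (C3) at level $-7\eps\sigma$. Choosing $i$ to minimize $d_i(S_k)-d_i(S_\ell)$ and using (R3) gives (C4) at level $-6\eps\sigma$.
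\end{proof}

\section{Extension to unbalanced and mixed models}\label{sec:ext}
Now let $K$ be fixed, $|S_k|/n\to\pi_k>0$, and $\Psi=Q\log n/n$ for a fixed symmetric matrix $Q$ with positive entries. Define
\[
D_+:=\min_{a\ne k}\ \max_{t\in[0,1]}\ \sum_b\pi_b\big[(1-t)Q_{ab}+tQ_{kb}-Q_{ab}^{1-t}Q_{kb}^t\big].
\]
Abbe and Sandon \cite{AS} showed that, for labels drawn independently from $\pi$, exact recovery is impossible if $D_+<1$. They achieved it for $D_+>1$ by clustering followed by local refinement. Perry and Wein \cite{PW} reached this limit with an SDP for the unbalanced planted partition model. They also showed that a method which, like SDP-1, tolerates added within-block edges and deleted between-block edges cannot reach it in general. We therefore relax the full likelihood.

Let $\Yc_0$ be the set of $nK\times nK$ matrices $Y$, with $K\times K$ blocks $Y_{ij}$, such that
\[
Y\succeq0,\qquad Y\ge0,\qquad Y_{ii}=\diag^*(y_i),\qquad Y_{ij}\one=y_i
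\]
for some probability vectors $y_i$. A labeling corresponds to standard basis vectors $y_i$, which force $Y_{ij}=y_iy_j^T$. Let $\Yc_r$ consist of those $Y\in\Yc_0$ that, for each set $J$ of $r$ nodes, are convex combinations of elements of $\Yc_0$ in which every $y_j$, $j\in J$, is a standard basis vector. This is the lift-and-project construction of \cite{BCC}. It has a semidefinite description with one matrix variable for each $J$ and each labeling of $J$, hence of size $n^{r+O(1)}$. Define \textbf{SDP-4($r$)} as
\begin{equation}
\max_{Y\in\Yc_r}\ \sum_{i<j}\ip{L_{ij},Y_{ij}},\qquad L_{ij}(k,\ell):=A_{ij}\log\Psi_{k\ell}+(1-A_{ij})\log(1-\Psi_{k\ell}).
\end{equation}

\begin{thm}[Consistency of SDP-4]\label{thm:lift}
If $D_+>1$, then w.h.p.\ every solution of SDP-4($2K$) satisfies $(\tr Y_{ij})_{i,j}=X_0$. The same holds for SDP-4($0$) if, for all $a\ne k$, row $a$ of $Q$ contains a value absent from row $k$. This is the case when the entries $Q_{k\ell}$, $k\le\ell$, are distinct.
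\end{thm}
\begin{proof}
Let $c_{ij}(k,\ell):=L_{ij}(z_i,z_j)-L_{ij}(k,\ell)$ and $\Lc(Y):=\sum_{i<j}\ip{c_{ij},Y_{ij}}$. The true labeling is feasible, so every solution has $\Lc(Y)\le0$. The mean $\ex c_{ij}(k,\ell)$ is a Kullback--Leibler divergence. It is zero if $Q_{k\ell}=Q_{z_iz_j}$, and otherwise lies between $c_0\log n/n$ and $C_0\log n/n$, for positive constants depending on $Q$. Let $\delta_{ij}$ be the mass that $Y_{ij}$ puts on pairs of the second kind. Let $\theta_i:=1-y_{iz_i}$ and $\theta:=\sum_i\theta_i$.

\emph{Step 1: a lower bound on $\Lc$.} Put
\[
a_{ik}:=\sum_{j\ne i}c_{ij}(k,z_j),\qquad b_{ij}(k,\ell):=c_{ij}(k,\ell)-c_{ij}(k,z_j)-c_{ij}(z_i,\ell).
\]
Then $a_{iz_i}=0$, $b_{ij}(k,\ell)=0$ if $k=z_i$ or $\ell=z_j$, and on $\Yc_0$
\begin{equation}\label{eq:split}
\Lc(Y)=\sum_{i,k}a_{ik}y_{ik}+\sum_{i<j}\ip{b_{ij},Y_{ij}} .
\end{equation}
Fix $0<\eta<D_+-1$. For $k\ne z_i$ and the maximizing $t$ in the definition of $D_+$,
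\[
\ex e^{-ta_{ik}}=\prod_{j\ne i}\big[\Psi_{z_iz_j}^{1-t}\Psi_{kz_j}^t+(1-\Psi_{z_iz_j})^{1-t}(1-\Psi_{kz_j})^t\big]\le n^{-D_++o(1)} .
\]
So w.h.p.\ $a_{ik}\ge\eta\log n$ for all $i$ and $k\ne z_i$. In this proof, let $T$ be the set of nodes with $a_{ik}<\ex a_{ik}-\eta\log n$ for some $k$. Each $a_{ik}$ has variance $O(\log n)$, so $\ex|T|=O(n/\log n)$ and w.h.p.\ $|T|=o(n)$.

We make three estimates in \eqref{eq:split}. First, $b_{ij}(k,\ell)-\ex b_{ij}(k,\ell)$ is $\Delta_{ij}$ times a bounded function of $(z_i,k,z_j,\ell)$. Write $Y$ as the Gram matrix of vectors $v_{ik}$, so that $\|v_{ik}\|^2=y_{ik}$. For $k\ne a$ and $\ell\ne b$,
\[
\Big|\sum_{i\in S_a,\,j\in S_b}\Delta_{ij}\,v_{ik}^Tv_{j\ell}\Big|\le\|\Delta\|\,\theta .
\]
Since $\|\Delta\|=O(\sqrt{\log n})$ w.h.p.\ by Proposition~\ref{prop:LR}, replacing every $b_{ij}$ by its mean costs $o(\log n)\theta$. Second, $|\ip{\ex b_{ij},Y_{ij}}|=O(\log n/n)\min\{\theta_i,\theta_j\}$, so dropping the pairs that meet $T$ costs $o(\log n)\theta$. Third, for $i\notin T$,
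\[
a_{ik}\ge\sum_{j\notin T\cup\{i\}}\ex c_{ij}(k,z_j)-\eta\log n .
\]
The means recombine into the sum of $\ip{\ex c_{ij},Y_{ij}}$ over pairs outside $T$. Let $\delta(Y)$ be $1/n$ times the sum of $\delta_{ij}$ over these pairs. Then w.h.p., for all $Y\in\Yc_0$,
\begin{equation}\label{eq:key}
\frac{\Lc(Y)}{\log n}\ \ge\ c_0\,\delta(Y)-2\eta\sum_{i\notin T}\theta_i+\frac\eta2\sum_{i\in T}\theta_i .
\end{equation}

\emph{Step 2: the case $r=0$.} Let $i\in S_a$ and $k\ne a$, and choose $b$ such that $Q_{ab}$ is absent from row $k$. Then $\delta_{ij}\ge y_{ik}$ for all $j\in S_b\setminus\{i\}$. Hence
\begin{equation}\label{eq:coer}
\sum_{i\notin T}\theta_i\le C_1\,\delta(Y),
\end{equation}
with $C_1$ depending only on $\pi$. For $\eta\le c_0/(3C_1)$, \eqref{eq:key} gives $\Lc(Y)\ge\frac\eta2\theta\log n$. So every solution has $\theta=0$.

\emph{Step 3: the case $r=2K$.} We break the symmetries of $Q$ by conditioning on a few random nodes, a device familiar from \cite{BRS}. Call a permutation $\phi$ of $[K]$ an automorphism if $Q_{\phi(a)\phi(b)}=Q_{ab}$ for all $a,b$. Relabeling $Y$ by an automorphism changes neither $\Lc$ nor $\delta$. So \eqref{eq:key} also holds with $\theta_i^\phi:=1-y_{i\phi(z_i)}$ in place of $\theta_i$.

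Let $Y\in\Yc_{2K}$. Let $J$ consist of two distinct uniformly random nodes $j_a,j_a'$ from each set $S_a\setminus T$. Draw $Y'$ from the convex combination attached to $J$, so that its mean given $J$ is $Y$. Let $\phi(a)$ and $\phi'(a)$ be the labels that $Y'$ gives to $j_a$ and $j_a'$.

Suppose $\delta_{jj'}(Y')=0$ for all distinct $j,j'\in J$. Then $Q_{\phi(a)\phi'(b)}=Q_{ab}$ for all $a,b$. The rows of $Q$ are distinct because $D_+>0$, so $\phi$ and $\phi'$ are permutations. In particular, rows $a$ and $\phi(a)$ have the same sum. We also have $Q_{\phi(a)\phi(b)}=Q_{ab}$ for $b\ne a$, and therefore for $b=a$. Thus $\phi$ is an automorphism, and $\phi'=\phi$. If $k\ne\phi(z_i)$, some $b$ has $Q_{k\phi(b)}\ne Q_{z_ib}$. It follows that for every $i$,
\[
\theta_i^\phi(Y')\le\sum_{j\in J\setminus\{i\}}\delta_{ij}(Y')+\sum_{j\ne j'\in J}\delta_{jj'}(Y').
\]
If instead some $\delta_{jj'}(Y')$ is nonzero, it equals one. We then redefine $\phi$ as the identity, and the same inequality holds trivially.

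Let $\bar\theta_i$ be the mean of $\theta_i^\phi(Y')$ over $J$ and $Y'$. Each $\delta_{ij}$ is linear in its argument. A given node lies in $J$ with probability $O(1/n)$, and a given pair with probability $O(1/n^2)$. So \eqref{eq:coer} holds for $\bar\theta_i$, with another constant $C_1$ depending only on $\pi$. Averaging \eqref{eq:key} over $Y'$ now gives $\Lc(Y)\ge\frac\eta2\log n\sum_i\bar\theta_i$ for $\eta\le c_0/(3C_1)$. A solution is therefore a mixture of labelings $\phi\circ z$, each of which has cluster matrix $X_0$.
\end{proof}

\section{Discussion}\label{sec:disc}
We have located the threshold of SDP-1 for balanced models satisfying \eqref{eq:S}, and shown that a relaxation of the full likelihood reaches the information-theoretic limit for fixed $K$. Theorem~\ref{thm:main} says nothing about the window $\Theta=o(\sigma)$. Its proof needs balls of fixed radius to be small, so for polynomially growing degrees we have only the sufficient condition of Proposition~\ref{prop:dense}. SDP-4 does not need the block sizes, but it does need $\Psi$. We do not know whether SDP-4($0$) suffices for every $Q$.

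\appendix

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
\emph{Proof of (R1).} We have $\sum_\ell|\zeta_{i\ell}|\le1+\max_{s\in\{\pm1\}^K}\sum_js_{z_j}\Delta_{ij}$. By Bernstein's inequality, each of these sums exceeds $\sqrt{2dx}+x$ with probability at most $e^{-x}$. Take $x=K+2\log n=o(\sigma^2)$ and a union bound over $i$ and $s$.

For the second claim, the terms with $j\in S_k$ are covered by the first. The others are independent, and $\frac1m\sum_{j\notin S_k}|\zeta_{jk}|$ has mean at most $\sum_{\ell\ne k}\sqrt{\qb_{k\ell}}\le\sqrt{Kd}=o(\sigma^2)$ and variance at most $d/m$. Chebyshev's inequality and $Kd/m\to0$ finish the argument.

\medskip
\emph{Proof of (R2).} The entries of $E_k$ are independent and centered, with variance at most $\rho$ and fourth moment at most $4\rho^2$. So $\ex[E_k^TE_k]\preceq m\rho I$, and each entry of $E_k^TE_k$ has variance at most $4m\rho^2$. Markov's inequality for the squared Frobenius norm of the deviation gives $\pr(\|E_k\|^2>2m\rho)\le4K^2/m$, and $K^3/m\to0$.

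\medskip
\emph{Proof of (R3).} Fix $k\ne\ell$. Put $s:=\sqrt{\rho\log n}\le\sigma$, $\eta:=\eps/6$, and
\[
\psi(t):=\pb_k(e^{-t}-1+t)+\qb_{k\ell}(e^t-1-t),\qquad x_n:=\inf_{t>0}\frac{\psi(t)+\log n}{t}=\pb_k-\qb_{k\ell}-\tau_{k\ell}.
\]
By \eqref{eq:tau}, $0\le x_n\le3s$. With $W_i:=\zeta_{i\ell}-\zeta_{ik}$, we must show that $|\max_{i\in S_k}W_i-x_n|\le\eps\sigma$. Since $\log\ex e^{tW_i}\le\psi(t)+t$ for $t>0$, the Chernoff bound gives $\pr(W_i>1+(1+\eta)x_n)\le n^{-1-\eta}$. A union bound over the at most $nK$ pairs $(i,\ell)$ gives the upper estimate.

For the lower estimate, take $U\subset S_k$ of size $\lfloor m/\rho\rfloor$. The variables $W_i':=W_i+d_i(U)$, $i\in U$, do not involve edges inside $U$, so they are independent. We claim that for large $n$, uniformly in $k$ and $\ell$,
\begin{equation}\label{eq:ld}
\pr(W_i'\ge x_n-5\eta s)\ge n^{-1+\eta/2}.
\end{equation}
Otherwise, pass to a violating subsequence along which $\pb_k/\rho$, $\qb_{k\ell}/\rho$ and $\kappa_n:=\log n/s$ converge in $[0,1]$. For each real $\theta$,
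\[
\frac{\log\ex e^{\theta\kappa_nW_i'}}{\log n}=\frac{\psi(\theta\kappa_n)}{\log n}+o(1)\longrightarrow\varphi(\theta),
\]
where $\varphi$ is finite, smooth and nonnegative. By the G\"artner--Ellis theorem \cite[Theorem~2.3.6]{DZ}, $W_i'/s$ satisfies a large deviation principle with speed $\log n$ and rate $\varphi^*(x)=\sup_\theta[\theta x-\varphi(\theta)]$. The number $x_\infty:=\inf_{\theta>0}(\varphi(\theta)+1)/\theta$ lies between $\limsup x_n/s$ and $3$. We have $\varphi^*(x_\infty)\le1$ and $\varphi^*(0)=0$, so $\varphi^*((1-\eta)x_\infty)\le1-\eta$ by convexity. The large deviation lower bound for the open set $((1-\eta)x_\infty-\eta,\infty)$ now gives \eqref{eq:ld}, a contradiction.

By \eqref{eq:ld}, some $i\in U$ has $W_i'\ge x_n-5\eta s$, except with probability $\exp(-n^{\eta/2-o(1)})$. Also $\ex d_i(U)\le1$, so $\pr(d_i(U)\ge\eta s)\le(e/(\eta s))^{\eta s}$, which is smaller than any power of $1/n$. A union bound completes the proof.

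\medskip
\emph{Proof of (R4).} A similar count is used in \cite{GFL}. For a set $V$ of bounded size and $i\in V$, let $\mathcal E_i^V$ be the event that some $d_i(S_\ell\setminus V)$ deviates from its mean by more than $\eps\sigma/2$. For large $n$, $i\in T$ implies $\mathcal E_i^V$. The events $\mathcal E_i^V$, $i\in V$, are independent of each other and of the edges inside $V$. Since $\sigma^2/\rho\ge\log n$ and $\sigma\ge\log n$, Bernstein's inequality gives
\[
\pr(\mathcal E_i^V)\le2Kn^{-\eps^2/10}\le n^{-3c},\qquad c:=\eps^2/40 .
\]
Hence w.h.p.\ $|T|\le n^{1-2c}$, and $|N|\le|T|(1+2\sigma^2)^R\le n^{1-c}$.

Let $s_0:=\lceil1/c\rceil$. If a ball of radius $R+1$ contains $s_0$ atypical nodes, they lie on a tree in the graph with $v\le1+s_0(R+1)$ nodes. For each $v$, the expected number of such trees is
\[
O\big(n^v(\rho/m)^{v-1}n^{-3cs_0}\big)=O\big((K\rho)^{v-1}n^{-2}\big)\to0 .
\]
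If such a ball contains two cycles, it has two edges outside a breadth-first tree. This gives a subgraph with $v\le4R+5$ nodes and $v+1$ edges, and the expected number of those is $O((K\rho)^{v+1}/n)\to0$.\qed

\section{Proof of Lemma~\ref{lem:spec}}\label{app:spec}
We first prove a bound that takes no account of $T$.

\begin{lem}\label{lem:bulk}
Under the assumptions of Lemma~\ref{lem:spec}, w.h.p.\ $\Delta\preceq\diag^*\big((F_{z_i}(g))_i\big)+\frac14\eps\sigma I$.
\end{lem}
The expression $F_k(g)$ is the one in Lehner's formula for the spectral edge in free probability \cite{Leh}. Our proof follows the nonbacktracking method of \cite{FM,BBK}, with a change of scale that accommodates unequal variances.

\begin{proof}
\emph{Step 1: rescaling.} Let $V:=\Pb/\sigma^2$, whose row sums are at most one. Let $b:=\sigma g\in[\eps,1/\eps]^K$, $\eta:=\eps/8$, and $\lambda:=1/b+Vb+\eta\one$. The map $x\mapsto1/(\lambda-Vx)$ sends the box $[0,b]$ continuously into itself. So it has a fixed point $x$, with $1/\lambda\le x\le b$ and
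\begin{equation}\label{eq:qve}
1/x+Vx=1/b+Vb+\eta\one .
\end{equation}
Put $f:=(b-x)/x$. Multiplying \eqref{eq:qve} by $b$ gives $f=b\,(V(xf)+\eta\one)\ge x\,V(xf)+\eps\eta\one$. The entries of $f$ thus lie between two positive constants, and $x\,V(xf)\le\beta f$ for a constant $\beta\in[\frac12,1)$.

Define $H_{ij}:=\sqrt{x_{z_i}x_{z_j}}\,\Delta_{ij}/\sigma$ and $P_{ij}:=\ex H_{ij}^2\le x_{z_i}V_{z_iz_j}x_{z_j}/m$. Then $\sum_jP_{ij}f_{z_j}\le\beta f_{z_i}$. With $C$ denoting constants that depend only on $\eps$,
\begin{equation}\label{eq:H}
|H_{ij}|\le\alpha:=\frac1{\eps\sigma},\qquad P_{ij}\le\frac Cm,\qquad \sum_j(P^t)_{ij}\le C\beta^t\quad(t\ge0).
\end{equation}

\emph{Step 2: the nonbacktracking matrix.} Let $B$ be indexed by ordered pairs of distinct nodes, with $(B\phi)_{ij}=\sum_{k\ne i,j}H_{jk}\phi_{jk}$. We show that w.h.p.\ its spectral radius is less than one. Let $L:=\lceil3\log n/\log(1/\beta)\rceil$, so that $L\alpha=O(1)$.

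Expanding the Frobenius norm and joining the two walks in each term gives
\[
\ex\|B^L\|_F^2\le n\sum_\omega\Big|\ex\prod_{t=1}^{2L}H_{\omega_{t-1}\omega_t}\Big| .
\]
Here $\omega$ runs over closed walks of length $2L$ with $\omega_{t-1}\ne\omega_{t+1}$ for $0<t<2L$, $t\ne L$. Only walks that use each of their edges at least twice contribute. Suppose the graph of such a walk has $a\le L$ edges and $a+1-\chi$ vertices, where $0\le\chi\le L$. Its term is at most $\alpha^{2L-2a}\prod P_{ij}$, the product being over the edges of this graph. Only $\omega_0$ and $\omega_L$ can be leaves. We count as follows.

\emph{Graphs.} A spanning tree has at most $2\chi+2$ leaves. So the graph can be built from the root $\omega_0$ by attaching $2\chi+2$ paths, possibly empty, and then adding $\chi$ edges. For given $\chi$ there are at most $(L+1)^{6\chi+4}$ such rooted graphs.

\emph{Embeddings.} Sum $\prod P_{ij}$ over the placements of the vertices in $[n]$. Bound the $\chi$ added edges by $C/m$ each, and sum out the paths in reverse order. By \eqref{eq:H}, the result is at most $nC^{2\chi+2}\beta^{a-\chi}(C/m)^\chi$.

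\emph{Walks.} The sum of $\deg-2$ over vertices of degree at least three is at most $2\chi$. So these vertices have degree at most $2\chi+2$ and meet at most $6\chi$ edges. Those edges are traversed at most $12\chi+2L-2a$ times in total. Steps from all other vertices are forced, except at times $0$ and $L$. Each rooted graph thus carries at most $4(2\chi+2)^{12\chi+2L-2a}$ walks.

With $y:=(2\chi+2)\alpha/\sqrt\beta$, we have
\[
\beta^a\big((2\chi+2)\alpha\big)^{2L-2a}=\beta^Ly^{2L-2a}\le\beta^Le^{2Ly}\le\beta^LC^{\chi+1}.
\]
Multiplying the bounds gives
\[
\ex\|B^L\|_F^2\le Cn^2L^4\beta^L\sum_{\chi\ge0}(CL^{18}/m)^\chi\longrightarrow0 .
\]
So w.h.p.\ $\|B^L\|_F<1$, as required.

\emph{Step 3: the Ihara--Bass argument.} For $s\in[0,1]$, let $M(s)$ be the symmetric matrix with
\[
M_{ij}(s):=-\frac{sH_{ij}}{1-s^2H_{ij}^2}\quad(i\ne j),\qquad M_{ii}(s):=1+\sum_j\frac{s^2H_{ij}^2}{1-s^2H_{ij}^2}.
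\]
Suppose $M(s)v=0$, and put $\phi_{ij}:=(v_j-sH_{ij}v_i)/(1-s^2H_{ij}^2)$. Then $\sum_ksH_{jk}\phi_{jk}=v_j=\phi_{ij}+sH_{ij}\phi_{ji}$, so $sB\phi=\phi$. By Step 2, $\phi=0$, and hence $v=0$. Thus $M(s)$ is never singular. As $M(0)=I$, it follows that $M(1)\succ0$.

By (R1) and $\Delta_{ij}^2\le A_{ij}+(\rho/m)^2$, we have $\sum_jH_{ij}^2\le x_k(Vx)_k+o(1)=O(1)$ for $i\in S_k$. Removing the denominators from $M(1)$ therefore changes it by a matrix with absolute row sums $O(\alpha)=o(1)$. Hence $H$ is dominated by the diagonal matrix with entries $1+x_k(Vx)_k+o(1)$. Undoing the scaling, $\Delta/\sigma$ is dominated by the diagonal matrix with entries $1/x_k+(Vx)_k+o(1)$. By \eqref{eq:qve} these equal $F_k(g)/\sigma+\eta+o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spec}]
We work on the events of Lemmas~\ref{lem:reg} and~\ref{lem:bulk}.

\emph{The graph on $N$.} Give each node of $N\setminus T$ a parent, namely a neighbor one step closer to $T$. This defines a forest rooted at $T$. Let $ij$ be an edge inside $N$ that is not in the forest. Going from $i$ to $j$ and then along parents gives a path to $T$ of length at most $R+1$. The path is simple, because an ancestor of $j$ adjacent to $j$ must be its parent. A graph with at most one cycle has at most two simple paths between any two nodes. By (R4), each node therefore meets at most $2s_0$ non-forest edges of $A_N$.

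For a forest edge with child $j$ and parent $i$, use $2v_iv_j\le h_{z_j}v_i^2+v_j^2/h_{z_j}$. For $v$ supported on $N$ this gives
\begin{equation}\label{eq:forest}
v^TAv\le\sum_iv_i^2\Big[\frac{1\{i\notin T\}}{h_{z_i}}+\sum_\ell d_i(S_\ell)h_\ell+2s_0\Big]\le\sum_iv_i^2\,[D_i+o(\sigma)],
\end{equation}
by (R1). The first inequality, with $\one/\sigma$ in place of $h$, also gives $\|A_N\|\le4\sigma$.

\emph{Gluing.} We combine the two bounds by the IMS localization formula from the theory of Schr\"odinger operators \cite{CFKS}. Let $\vartheta_i:=\frac\pi2\min\{\dist(i,T)/R,\,1\}$. For a unit vector $x$, put $x_i':=x_i\sin\vartheta_i$ and $x_i'':=x_i\cos\vartheta_i$. Then
\[
x^T\Delta x=x'^T\Delta x'+x''^T\Delta x''+\sum_{i,j}\Delta_{ij}x_ix_j\big[1-\cos(\vartheta_i-\vartheta_j)\big].
\]
Since $x'$ vanishes on $T$, Lemma~\ref{lem:bulk} bounds the first term by $\sum_iD_i(x_i')^2+\eps\sigma/4$.

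The other two terms involve only pairs that meet $N$. Replacing $\Delta$ by $A$ in them costs $O(\rho\sqrt{n|N|}/m)=o(1)$, by a Frobenius norm bound. By \eqref{eq:forest}, the second term is then at most $\sum_iD_i(x_i'')^2+o(\sigma)$. Along an edge, $|\vartheta_i-\vartheta_j|\le\pi/(2R)$, and $\vartheta_i=\vartheta_j$ unless both ends lie in $N$. So the third term is at most $\pi^2\|A_N\|/(8R^2)+o(1)\le\eps\sigma/4$. Adding the three bounds gives $x^T\Delta x\le\sum_iD_ix_i^2+\eps\sigma$.
\end{proof}

\section{Proof of Proposition~\ref{prop:dense}}\label{app:dense}
We use the following known bound.

\begin{prop}[{\cite[Theorem~5.2]{LR}}]\label{prop:LR}
For each $r>0$ there is a constant $C_r$ with the following property. If a graph on $n$ nodes has independent edges with probabilities at most $b/n$, where $b\ge\log n$, then its adjacency matrix satisfies $\|A-\ex A\|\le C_r\sqrt b$ with probability at least $1-n^{-r}$.
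\end{prop}

Apply this with $r=2$ to each diagonal block, padded with zeros to size $n$, and to the between-block part of $A$. For an absolute constant $C_1$, w.h.p.\ $\Delta\preceq C_1\diag^*((s_{z_i})_i)$. The hypothesis gives $\qb_{k\ell}\le\max\{\pb_k,\pb_\ell\}$. Enlarging $C_1$, Bernstein's inequality then shows that w.h.p.\ $|\zeta_{ik}|\le C_1s_k$ and $|\zeta_{i\ell}|\le C_1(s_k+s_\ell)$ for all $i\in S_k$ and $\ell\ne k$.

In Lemma~\ref{lem:kkt} take, for $i\in S_k$ and $j\in S_\ell$, $\ell\neq k$,
\[
u_i=w_k:=\pb_k/2-C_1s_k,\qquad m\Gamma_{ij}:=r_{i\ell}+r_{jk}-\Sigma_{k\ell}/m .
\]
Then $m\Gamma_{ij}\ge(C/2-4C_1)(s_k+s_\ell)>0$ if $C>8C_1$, and $\Gamma$ is admissible. We also have $\nu_i\ge C_1s_k$, and $x^T\Gamma x=0$ for every $x$ with zero block sums. So \eqref{eq:psd} holds.\qed

\end{document}
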